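# Stochastic Approximations of Tame Differential Inclusions Are Solutions with Summable Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider upper semicontinuous differential inclusions that are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. We prove that every $\delta$-perturbed solution stays within $O(\delta^\alpha)$ of a concatenation of exact solutions whose jumps have total length $O(\delta^\alpha)$ per unit time. No uniqueness, monotonicity, or Lyapunov function is assumed. Hence a bounded stochastic approximation with steps $1/n$ is almost surely asymptotic to a solution with summable jumps. This strengthens the limit set theorem of Benaïm, Hofbauer, and Sorin, gives LaSalle's invariance principle without a Sard condition, and turns exponential Lyapunov estimates into polynomial rates. For polyhedral inclusions in $\mathbb R^m$, the best uniform exponent lies between $1/(m+1)$ and $1/(m-1)$. Applications to approachability and fictitious play follow.

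**Key words.** stochastic approximation, differential inclusions, shadowing, o-minimal structures, strong chain recurrence, speed of convergence, fictitious play

**AMS subject classifications.** 62L20, 34A60, 37B25, 14P10, 91A26

## 1. Introduction.

### 1.1. Presentation.

Many adaptive processes have a discontinuous mean field and take the form
$$x_{n+1}-x_n\in\gamma_{n+1}\big(F(x_n)+U_{n+1}\big),$$
where $F$ is set-valued and $U$ is a noise. Extending work of Benaïm and Hirsch [4], Benaïm, Hofbauer, and Sorin [5] proved that the limit set of such a process is internally chain transitive for the inclusion $\dot{\mathbf x}\in F(\mathbf x)$.

Their proof uses compactness and gives no estimate. Chain transitivity is also a weak constraint. It gives no control on first integrals, and it exploits a Lyapunov function only under a Sard condition on the critical values [5, Proposition 3.27]; see also [20, 23]. The sequel [6] closes with two open problems: the speed of convergence, and convergence to a subset of the approachable set.

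For a Lipschitz vector field, Gronwall's lemma supplies the missing estimate (see [3]). For discontinuous $F$, the distance to exact solutions has been bounded under additional structure, such as a one-sided Lipschitz condition [12, 17] or a polyhedral convex potential [26]. No polynomial bound holds in general, even for a semialgebraic inclusion in the plane (section 2.1).

We show that a polynomial bound does hold, for every tame $F$, if the comparison solution may jump and *the lengths of all its jumps are added to the error* (Theorem 3.1). This has three consequences.

- With steps $1/n$, the process is asymptotic to a solution whose jumps are summable over all time. Its limit set is therefore chain transitive in a strong sense, of the kind introduced by Easton [14].
- With the same steps, every function that is nonincreasing along exact solutions converges along the process, provided that it is locally Lipschitz, or continuous and tame.
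- If such a function decays exponentially along exact solutions, then it decays polynomially along the process.

The last statement answers the first question of [6] for tame inclusions with such a Lyapunov function. The other two bear on the second question. Earlier refinements of the limit set theorem, such as [16], describe occupation measures rather than the limit set.

The closest results are due to Lai and Song [21] and Chzhen and Schechtman [8]. They treat the noise-free subgradient method for a tame function, and obtain convergence of the iterates for steps $1/n$ and, in [8], polynomial rates. Both rely on the fact that all subgradients at a point have the same component tangent to a stratum, so that the motion along the stratum is a smooth gradient descent. For a general $F$ the velocities tangent to a stratum form a set, which may be empty, and there is no objective function.

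We take from these two papers the use of nested neighborhoods of strata with polynomially related radii. The induction over time windows goes back to Robinson's proof for zero-sum fictitious play [24], which Shapiro [25] made quantitative. The lower bounds in [1, 10] show that the exponent must depend on the dimension already in that case.

The rest of section 1 defines the paths to be compared. Section 2 gives three examples that mark the limits of the theory. Section 3 states the shadowing theorems and derives their consequences. Section 4 proves them, and section 5 contains applications.

### 1.2. The differential inclusion.

We write $|\cdot|$ for the Euclidean norm, and set $d(x,\emptyset)=\infty$ and $\dim\emptyset=-1$. The letter $C$ denotes constants that may change from line to line.

Fix a polynomially bounded o-minimal structure on the real field. The word *definable* refers to this structure, and may be read as "semialgebraic" or "globally subanalytic." A single-valued or set-valued map on $\mathbb R^m$ is *tame* if its graph over every closed ball is definable. We use the following standard facts [13].

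(O1) First-order formulas in definable sets describe definable sets. A definable set and its closure have the same dimension. A definable subset with empty interior in a definable $d$-dimensional $C^1$ manifold has dimension less than $d$.

(O2) Let $h$ be a definable map on a definable set $Z$ of dimension $d\ge0$. There is a definable $d$-dimensional $C^1$ submanifold $M_0$, open in $Z$, such that $h|_{M_0}$ is $C^1$ and $\dim(Z\setminus M_0)<d$.

(O3) If $g:(0,1)\to(0,\infty)$ is definable, there is $N$ such that $g(\varepsilon)>\varepsilon^N$ for all small $\varepsilon$.

*Hypothesis* 1.1 (assumed throughout, except where stated).

(i) $F:\mathbb R^m\rightrightarrows\mathbb R^m$ has a closed graph, nonempty compact convex values, and at most linear growth.

(ii) $F$ is tame.

A *solution* on an interval is an absolutely continuous path such that
$$\dot{\mathbf x}(t)\in F(\mathbf x(t))\quad\text{for almost every }t.\tag{I}$$
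By (i), solutions exist from every point, extend to all times, and are uniformly bounded for bounded times and initial points [2]. A set is *strongly positively invariant* if no solution can leave it.

DEFINITION I. *A finite family of affine hyperplanes divides $\mathbb R^m$ into* cells, *on each of which every defining affine function has a constant sign in $\{-,0,+\}$. We call $F$* polyhedral *if $F(x)=\Phi(x)-\kappa x$, where $\kappa\ge0$, the values of $\Phi$ are polytopes, and $\Phi$ is constant on the cells of such a family.*

### 1.3. Broken solutions.

DEFINITION II. *A* broken solution $\mathbf z$ *on $[s,t]$ from $x$ to $x'$ consists of a subdivision $s=t_0<\dots<t_k=t$ and solutions $\mathbf z_i$ of* (I) *on $[t_{i-1},t_i]$, called its* arcs. *Its* jumps *are the pairs*
$$(x,\mathbf z_1(s)),\qquad(\mathbf z_i(t_i),\mathbf z_{i+1}(t_i))\ \ (1\le i<k),\qquad(\mathbf z_k(t),x').$$
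*For a map $h:\mathbb R^m\to\mathbb R^l$ we set*
$$J(\mathbf z)=\sum_{\text{jumps }(u,u')}|u'-u|,\qquad J_h(\mathbf z)=\sum_{\text{jumps }(u,u')}|h(u')-h(u)|.$$

We regard $\mathbf z$ as a right-continuous path. When two broken solutions are concatenated, the two jumps at the junction merge, so $J$ and $J_h$ are subadditive. Broken solutions on $\mathbb R_+$ are defined by locally finite subdivisions.

### 1.4. Perturbed solutions.

Let $F^\delta(x)$ be the compact set of all $v$ such that $d(v,F(u))\le\delta$ for some $u$ with $|u-x|\le\delta$.

DEFINITION III. *An absolutely continuous path $\mathbf y$ on a compact interval $I$ is a* $\delta$-solution *if there is an integrable function $U$ such that*
$$\dot{\mathbf y}-U\in F^\delta(\mathbf y)\ \text{ a.e.},\qquad\Big|\int_s^tU\Big|\le\delta\quad\text{for all }s,t\in I.$$
*A path $\mathbf y$ on $\mathbb R_+$ is a* rapidly perturbed solution *if its restriction to $[k,k+1]$ is a $\delta_k$-solution for each $k\in\mathbb N$, where $\delta_k=O(k^{-N})$ for every $N$.*

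Such a path is a perturbed solution in the sense of [5]. If it is bounded, its limit set $L(\mathbf y)$ is therefore internally chain transitive. In particular, $L(\mathbf y)$ is *invariant*: each of its points lies on a complete solution contained in it [5, Lemma 3.5 and Theorem 3.6].

### 1.5. Stochastic approximations.

DEFINITION IV. *A* Robbins–Monro process *is a sequence $(x_n,U_n)$, adapted to a filtration $(\mathcal F_n)$, such that*
$$x_{n+1}-x_n\in\gamma_{n+1}\big(F(x_n)+U_{n+1}\big).$$
*The steps $\gamma_n>0$ are deterministic, $\gamma_n\to0$, and $\sum\gamma_n=\infty$. The noise satisfies $\mathsf E(U_{n+1}\mid\mathcal F_n)=0$ and $\mathsf E(|U_{n+1}|^q\mid\mathcal F_n)\le\sigma(x_n)$ for some $q\ge2$ and some locally bounded function $\sigma$. The steps are* of harmonic type *if $\gamma_n=O(n^{-a})$ for every $a<1$.*

Let $\tau_n=\gamma_1+\dots+\gamma_n$, and let $\mathbf w$ be the piecewise affine path with $\mathbf w(\tau_n)=x_n$. Let $I_k$ be the set of $n$ for which $[\tau_{n-1},\tau_n]$ meets $[k,k+1]$, and put $\bar\gamma_k=\max_{n\in I_k}\gamma_n$. Since $\tau_n\ge k$ for $n\in I_k$, a bound $\gamma_n\le An^{-a}$ gives
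$$\bar\gamma_k=O(k^{-a/(1-a)})\ \text{ if }a<1,\qquad\bar\gamma_k=O(e^{-k/A})\ \text{ if }a=1.\tag{1.1}$$
The next estimate is classical (compare [3, Proposition 4.2]).

PROPOSITION 1.2. *Let $K$ be compact and convex, and let $\Omega_K$ be the event that $x_n\in K$ for all $n$. There are random variables $\delta_k$ with $\|\delta_k\|_{L^q}\le C\bar\gamma_k^{1/2}$ such that, on $\Omega_K$, the restriction of $\mathbf w$ to $[k,k+1]$ is a $\delta_k$-solution. Without noise one can take $\delta_k=C\bar\gamma_k$.*

*In particular, for steps of harmonic type, $\mathbf w$ is almost surely a rapidly perturbed solution on the event $\{\sup_n|x_n|<\infty\}$.*

*Proof.* Let $S_k$ be the largest norm of a partial sum of $\sum_{n\in I_k}\gamma_nU_n\mathbf 1_{\{x_{n-1}\in K\}}$. The Burkholder and Minkowski inequalities give
$$\|S_k\|_{L^q}\le C\Big(\sum_{n\in I_k}\gamma_n^2\Big)^{1/2}\le C\bar\gamma_k^{1/2}.$$
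Set $U(t)=U_n$ on $[\tau_{n-1},\tau_n)$. On this interval $\dot{\mathbf w}-U\in F(x_{n-1})$. On $\Omega_K$ and for $n\in I_k$, we also have $|\mathbf w(t)-x_{n-1}|\le C\bar\gamma_k+2S_k$ there. The integral of $U$ over a subinterval of $[k,k+1]$ has norm at most $2S_k$. So we may take $\delta_k=C\bar\gamma_k+2S_k$.

The last assertion follows from (1.1) and the Borel–Cantelli lemma, applied to a sequence of balls $K$. ∎

## 2. Examples.

### 2.1. Jumps are necessary.

Let $f(u,v)$ be the truncation to $[-1,1]$ of $uv/(1-u^2)^2$ for $|u|<1$, and let $f=0$ for $|u|>1$. Put $F(u,v)=\{(1,f(u,v))\}$ for $|u|\ne1$, and $F(\pm1,v)=\{1\}\times[-1,1]$. This map is semialgebraic and satisfies Hypothesis 1.1.

For $|u|<1$, the function $f$ is locally Lipschitz and odd in $u$. Hence along any solution $v$ takes the same value at $u=-1$ and at $u=1$.

Let $\delta\le1$ and $\mathbf y(t)=(t,\xi(t))$, where $\xi(t)=\delta(1+t)$ on $[-1,0]$ and $\dot\xi=f(t,\xi)$ on $[0,1)$. This is a $\delta$-solution on $[-1,1]$. Until the time $t_*<1$ at which the truncation becomes active,
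$$2\ge\xi(t)=\delta\exp\Big(\frac1{2(1-t^2)}-\frac12\Big).$$
After $t_*$ we have $\dot\xi=1$. Thus $\xi(1)\ge1-t_*\ge1/(2+4\log(2/\delta))$.

If a solution stays within $\rho$ of $\mathbf y$ on $[-1,1]$, the symmetry above and $|\dot v|\le1$ give $\xi(1)\le4\rho$. The distance from $\mathbf y$ to the exact solutions is therefore at least of order $1/\log(1/\delta)$.

### 2.2. The step sizes and the structure.

Let $\omega:\mathbb R_+\to[0,1]$ be continuous and nondecreasing, with $\omega(0)=0$. Set
$$F(u,v)=-\operatorname{Sgn}(u)\times[-\omega(|u|),\omega(|u|)],\qquad\operatorname{Sgn}(0)=[-1,1].$$
Every solution stops in finite time, and the Lipschitz function $V=v+\int_0^{|u|}\omega$ is nonincreasing along solutions.

Take $\gamma_n=n^{-a}$, no noise, and $u_n=(-1)^n(\gamma_{n+1}-\gamma_{n+2}+\cdots)$. Then $u_{n+1}-u_n=-\gamma_{n+1}\operatorname{sgn}u_n$, and $|u_n|\ge\gamma_{n+1}/2$ because $(\gamma_n)$ is convex. If $\sum\gamma_n\omega(\gamma_n/2)=\infty$, the signs in
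$$v_{n+1}=v_n\pm\gamma_{n+1}\omega(|u_n|)$$
can be chosen so that the limit set is $\{0\}\times[0,1]$. Then $V$ does not converge along the process. This happens in two cases.

(a) Take any $a<1$ and $\omega(r)=\min(r,1)^{1/k}$ with $a(1+1/k)\le1$. So no step exponent $a<1$ works for all semialgebraic $F$.

(b) Take $a=1$ and $\omega(r)=1/\log(e+1/r)$. By Miller's theorem [22], an o-minimal structure that is not polynomially bounded defines the exponential, and hence this $F$. So our results fail in every such structure.

### 2.3. A cascade of tanks.

Let $m=k+1\ge2$, with coordinates $(u,x_1,\dots,x_k)$ and basis $e_u,e_1,\dots,e_k$. Think of $x_j$ as the content of tank $j$, and of $u$ as the position of an operator. With the conventions $x_0=-u$ and $e_0=0$, say that valve $j\in\{1,\dots,k\}$ is *open* when
$$x_{j-1}\ge0\quad\text{and}\quad x_j\le u.$$
Let $F$ be the convex hull of $\pm e_u$ and of the vectors $e_j-e_{j-1}$ for the open valves $j$. This map is polyhedral and has a closed graph.

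PROPOSITION 2.1. *The function $V=\sum_{j=1}^kx_j^+$ is nonincreasing along solutions. For arbitrarily small $\delta$, there is a $\delta$-solution in $[0,1]^m$, of duration at most $1$, along which $V$ increases by at least $\delta^{1/k}/(3k)$.*

*Proof.* Along a solution, at almost every time, $\dot x_j=\mu_j-\mu_{j+1}$, where $\mu_j\ge0$ vanishes unless valve $j$ is open, and $\mu_{k+1}=0$. Also $\dot x_j=0$ almost everywhere on $\{x_j=0\}$.

If $u\le0$, then $\mu_j=0$ whenever $x_j>0$, so $\dot V\le0$. If $u>0$, then $\sum_j\dot x_j=\mu_1=0$, and $\dot x_j\ge0$ whenever $x_j<0$. Thus $\dot V=-\sum_{x_j<0}\dot x_j\le0$.

Now fix an integer $N\ge1$ and put $R_j=\delta N^{j-1}$. We define a routine $\mathcal A_j$ that starts from $u=x_1=\dots=x_j=0$ and whose only net effect is to raise $x_j$ to $R_j$.

The routine $\mathcal A_1$ moves with velocity $e_1$ for time $\delta$. A $\delta$-solution may do this, since it stays within $\delta$ of points where valve $1$ is open. For $j\ge2$, the routine $\mathcal A_j$ repeats the following $N$ times: run $\mathcal A_{j-1}$, raise $u$ to $R_j$, empty tank $j-1$ into tank $j$, and lower $u$ to $0$. Valve $j$ is open during each transfer.

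The durations satisfy $T_1=\delta$ and $T_j=N(T_{j-1}+2R_j+R_{j-1})$, so $T_j\le3j\delta N^j$. For $\delta=1/(3kN^k)$ we obtain $T_k\le1$ and $R_k=1/(3kN)\ge\delta^{1/k}/(3k)$. ∎

## 3. Shadowing and its consequences.

### 3.1. The shadowing theorems.

The following two results are proved in section 4.

THEOREM 3.1. *Let $K\subset\mathbb R^m$ be compact and definable, and let $h:\mathbb R^m\to\mathbb R^l$ be continuous and tame. There exist $\alpha\in(0,1]$ and $C$ with the following property. For every $\delta>0$ and every $\delta$-solution $\mathbf y:[s,t]\to K$ with $0<t-s\le1$, there is a broken solution $\mathbf z$ on $[s,t]$ from $\mathbf y(s)$ to $\mathbf y(t)$ such that*
$$\sup_{[s,t]}|\mathbf z-\mathbf y|+J(\mathbf z)+J_h(\mathbf z)\le C\delta^\alpha.\tag{3.1}$$
*Every arc of $\mathbf z$ starts in $K$. In particular, $\mathbf z$ stays in $K$ if $K$ is strongly positively invariant.*

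Longer intervals are handled by concatenation. The map $h$ is needed only for Lyapunov functions that are not Lipschitz.

THEOREM 3.2. *Let $F$ be polyhedral, $K$ a polytope, and $h$ the identity.*

(i) *Theorem* 3.1 *holds with $\alpha=1/(m+1)$.*

(ii) *If the supremum is omitted from* (3.1), *it holds with $\alpha=1/m$.*

(iii) *For each $m\ge2$ there is such an $F$ for which neither statement holds with any $\alpha>1/(m-1)$.*

We do not know the exact optimal exponents within these bounds. For a general tame $F$, our exponent is not explicit.

### 3.2. Summable jumps and the limit set.

DEFINITION V. *A compact invariant set $L$ is* strongly chain transitive *if, for all $x,x'\in L$ and $\varepsilon,T>0$, there is a broken solution from $x$ to $x'$, of duration at least $T$, that stays within $\varepsilon$ of $L$ and has $J\le\varepsilon$.*

Ordinary chain transitivity bounds each jump separately. Bounding their sum is Easton's idea [14], and Fathi and Pageault [15] related it to Lipschitz Lyapunov functions for homeomorphisms. We place no lower bound on the time between jumps.

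The segment $\{0\}\times[0,1]$ of section 2.2 is internally chain transitive, being a connected set of equilibria. The function $V$ shows that it is not strongly chain transitive.

THEOREM 3.3. *Let $K$ and $h$ be as in Theorem* 3.1, *and let $\mathbf y:\mathbb R_+\to K$ be a rapidly perturbed solution. There is a broken solution $\mathbf z$ on $\mathbb R_+$, with arcs starting in $K$, such that*
$$J(\mathbf z)+J_h(\mathbf z)<\infty\qquad\text{and}\qquad\lim_{t\to\infty}|\mathbf y(t)-\mathbf z(t)|=0.$$
*Both $\sup_{t\ge k}|\mathbf y(t)-\mathbf z(t)|$ and the total length of the jumps after time $k$ are at most $C\sum_{i\ge k}\delta_i^\alpha$. The set $L(\mathbf y)$ is strongly chain transitive.*

*Proof.* Apply Theorem 3.1 on each interval $[k,k+1]$ and concatenate. This gives $\mathbf z$ and the bounds.

The limit set of $\mathbf z$ is $L(\mathbf y)$. Given $x,x'$ in this set, choose $s$ large with $\mathbf z(s)$ close to $x$, and then $t\ge s+T$ with $\mathbf z(t)$ close to $x'$. The restriction of $\mathbf z$ to $[s,t]$, viewed as a broken solution from $x$ to $x'$, satisfies Definition V. ∎

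*Remark* 3.4. By Proposition 1.2, this theorem and section 3.3 apply almost surely to bounded Robbins–Monro processes with steps of harmonic type. The proofs use only $\sum\delta_k^\alpha<\infty$. For given $F$, $h$, and convex $K$, it is therefore enough by (1.1) that $\gamma_n=O(n^{-a})$ for some $a>2/(2+\alpha)$.

### 3.3. Lyapunov functions.

DEFINITION VI. *A function $V:\mathbb R^m\to\mathbb R$ is* admissible *if $V(x)=\varphi(x,h(x))$, where $\varphi$ is locally Lipschitz and $h$ is continuous and tame.*

Every locally Lipschitz function is admissible, whether tame or not. So is every continuous tame function.

THEOREM 3.5 (invariance principle). *Let $\mathbf y$ be a bounded rapidly perturbed solution. Let $V$ be admissible and nonincreasing along the solutions that stay in some neighborhood $O$ of $L(\mathbf y)$. Then $V(\mathbf y(t))$ converges, and $L(\mathbf y)$ is an invariant subset of a level set of $V$.*

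*If $\mathbf y$ lies in a strongly positively invariant compact definable set $K$, it suffices that $O$ be a neighborhood relative to $K$.*

*Proof.* Take $\mathbf z$ from Theorem 3.3, for the map $h$ associated with $V$. It is bounded and eventually stays in $O$. The sum of the absolute values of the jumps of $V\circ\mathbf z$ is at most $C(J(\mathbf z)+J_h(\mathbf z))<\infty$. Between jumps, $V\circ\mathbf z$ is eventually nonincreasing. Since it is bounded, it converges. By uniform continuity of $V$ on bounded sets, so does $V\circ\mathbf y$. ∎

In particular, suppose that $V$ also decreases strictly along solutions starting outside a set $\Lambda$. Then $L(\mathbf y)\subset\Lambda$. This is the conclusion of [5, Proposition 3.27], with no assumption on $V(\Lambda)$.

COROLLARY 3.6. *Let $\mathbf y$ and $O$ be as above. Suppose that $V$ is admissible and that*
$$|\mathbf x(t)-\mathbf x(s)|\le V(\mathbf x(s))-V(\mathbf x(t))\qquad(s\le t)$$
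*along the solutions in $O$. Then $\mathbf y(t)$ converges to a point.*

*Proof.* Apply Theorem 3.5 to $V$ and to the sum of $V$ and each coordinate function. ∎

### 3.4. Speed of convergence.

THEOREM 3.7. *Let $K$ be compact, convex, and definable. Let $V\ge0$ be admissible, and let $\lambda>0$. Suppose that*
$$V(\mathbf x(t))\le e^{-\lambda t}V(\mathbf x(0))\qquad(0\le t\le1)\tag{3.2}$$
*for every solution with $\mathbf x(0)\in K$. Then there are $\alpha>0$ and $C$ such that every $\delta$-solution $\mathbf y:[s,t]\to K$ with $t-s\le1$ satisfies*
$$V(\mathbf y(t))\le e^{-\lambda(t-s)}V(\mathbf y(s))+C\delta^\alpha.\tag{3.3}$$
*Consider a Robbins–Monro process with $\gamma_n=An^{-a}$ and $2/(2+q)<a\le1$. Almost surely on $\Omega_K$, one has $V(x_n)=O(n^{-\beta})$ for every $\beta<\beta_0$, where*
$$\beta_0=\alpha\Big(\frac a2-\frac{1-a}q\Big)\ \text{ if }a<1,\qquad\beta_0=\min\Big(\frac\alpha2,\lambda A\Big)\ \text{ if }a=1.$$
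*If $F$ is polyhedral, $K$ is a polytope, and $V$ is locally Lipschitz, one can take $\alpha=1/m$.*

The lower bound on $a$ is the condition $\sum\gamma_n^{1+q/2}<\infty$ of [5, Proposition 1.4], and it makes $\beta_0$ positive.

*Proof.* Take $\mathbf z$ from Theorem 3.1, or from Theorem 3.2(ii) in the polyhedral case. The function $u\mapsto e^{\lambda(u-s)}V(\mathbf z(u))$ is nonincreasing on each arc. The endpoints of all jumps lie in a fixed compact set, so the jumps change $V$ by at most $C\delta^\alpha$ in total. This proves (3.3).

For the process, we obtain
$$V(\mathbf w(t))\le Ce^{-\lambda k}+C\sum_{i\le k}e^{-\lambda(k-i)}\delta_i^\alpha\qquad(k\le t\le k+1).\tag{3.4}$$
Now use Proposition 1.2, (1.1), and the Borel–Cantelli lemma. If $a<1$, then almost surely $\delta_k=O(k^{-r})$ for every $r<\frac a{2(1-a)}-\frac1q$, and $\tau_n\asymp n^{1-a}$. If $a=1$, then almost surely $\delta_k=O(e^{-rk})$ for every $r<\frac1{2A}$, and $\tau_n=A\log n+O(1)$. Substituting in (3.4) gives the rates. ∎

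### 3.5. Removing the jumps.

COROLLARY 3.8. *Suppose that for every bounded set $B$ there is $\Gamma$ with the following property: for each solution $\mathbf x$ starting in $B$ and each $x'\in B$, some solution starting at $x'$ stays within $\Gamma|\mathbf x(0)-x'|$ of $\mathbf x$ on $[0,1]$. Then, in Theorem* 3.1, *$\mathbf y$ is uniformly within $C\delta^\alpha$ of an exact solution starting at $\mathbf y(s)$.*

*Proof.* Let $B$ be a fixed bounded set containing the endpoints of all possible jumps. Discard the terminal jump, and remove the others from last to first. When a jump $(u,u')$ is reached, the part of the path after it is an exact solution starting at $u'$. Replace that part by a solution starting at $u$, as in the hypothesis. This moves the path by at most $\Gamma|u-u'|$ and leaves the earlier jumps unchanged. The total displacement is at most $\Gamma J(\mathbf z)$. ∎

## 4. Proof of the shadowing theorems.

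### 4.1. Polynomial moduli.

LEMMA 4.1. *Let $S\subset(0,1)^2$ be definable. Suppose that, for each $\varepsilon$, one has $(\varepsilon,\eta)\in S$ for all sufficiently small $\eta$. Then there is $N\ge1$ such that $(\varepsilon,\varepsilon^N)\in S$ for all sufficiently small $\varepsilon$.*

*Proof.* Apply (O3) to $g(\varepsilon)=\sup\{\eta\in(0,1]:\{\varepsilon\}\times(0,\eta)\subset S\}$. ∎

We replace $h$ by $x\mapsto(x,h(x))$, so that $J\le J_h$. Let $D$ be a closed ball containing the $2$-neighborhood of $K$ and every point reachable from $K$ in time at most $1$. Choose $b\ge2$ such that $|v|\le b-1$ for all $v\in F(D)$.

Lemma 4.1, applied to the uniform continuity of $h$ on $D$, gives $H$ and $\theta\in(0,1]$ such that
$$|h(u)-h(u')|\le H|u-u'|^\theta\qquad(u,u'\in D).\tag{4.1}$$

### 4.2. Sliding along a definable set.

The next lemma replaces a short chord of a definable set, whose velocity is nearly allowed by $F$, with an exact solution inside the set. The error is small relative to the duration.

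LEMMA 4.2. *Let $Z\subset K$ be nonempty, compact, and definable. There exist a compact definable set $Z'\subset Z$ with $\dim Z'<\dim Z$, and $N\ge1$, such that the following holds for all small $\varepsilon$, with $\eta=\varepsilon^N$. If*
$$x,x'\in Z,\qquad d(x,Z')\ge\varepsilon,\qquad0<\ell\le\eta,\qquad v:=\frac{x'-x}\ell\in\operatorname{co}F^\eta(x),\tag{4.2}$$
*then there is a solution $\xi:[0,\ell]\to Z$ with $\xi(0)=x$ and $|h(\xi(\ell))-h(x')|\le\varepsilon\ell$.*

*Proof. Step* 1: *the set $Z'$.* This is a generic continuity argument (compare [9]). Let $d=\dim Z$, and take $M_0$ from (O2). For $u\in M_0$ and $v\in\mathbb R^m$, set
$$G(u)=F(u)\cap T_uM_0,\qquad\phi_v(u)=\min\{1,d(v,G(u))\}.$$
The set $G(u)$ may be empty.

The map $G$ is bounded and has a closed graph in $M_0\times\mathbb R^m$. Each $\phi_v$ is therefore lower semicontinuous, and its discontinuities form a meager subset of $M_0$. Let $\Sigma$ be the union of these sets of discontinuities over all $v$. Since $\phi_v(u)$ is $1$-Lipschitz in $v$, the union may be restricted to rational $v$. Thus $\Sigma$ is meager, and it has empty interior in $M_0$ by Baire's theorem. It is definable, so $\dim\Sigma<d$.

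Let $Z'$ be the closure of $(Z\setminus M_0)\cup\Sigma$, and put $M=Z\setminus Z'$. Then $\dim Z'<d$, and $M$ is open in both $Z$ and $M_0$.

*Step* 2: *the chord velocity is nearly a sliding velocity.* Call $(\varepsilon,\eta)\in(0,1)^2$ *good* if (4.2) implies that
$$u\in M\ \text{ and }\ d(v,G(u))<\varepsilon\qquad\text{for every }u\in Z\text{ with }|u-x|\le b\eta.$$
This condition is definable, since convex hulls are definable by Carathéodory's theorem.

Fix $\varepsilon$. We claim that $(\varepsilon,\eta)$ is good for all small $\eta$. Otherwise there are counterexamples $(x_n,x_n',\ell_n,v_n,u_n)$ with $\eta_n\to0$. We have $|v_n|\le b$. After extraction, $v_n\to v$, and $x_n,x_n',u_n$ converge to a common point $x\in M$.

Upper semicontinuity of $F$ and convexity of $F(x)$ give $v\in F(x)$. Near $x$, the set $Z$ is the $C^1$ manifold $M$. Hence the component of $x_n'-x_n$ normal to $T_xM$ is $o(|x_n'-x_n|)$, and $v\in T_xM$. Thus $\phi_v(x)=0$.

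For large $n$ we have $u_n\in M$. Since $x\notin\Sigma$,
$$\phi_{v_n}(u_n)\le\phi_v(u_n)+|v_n-v|\to0.$$
This contradiction proves the claim. By Lemma 4.1, there is $N_1\ge1$ such that $(\sigma,\sigma^{N_1})$ is good for all small $\sigma$.

*Step* 3: *the solution.* The map $h$ is locally Lipschitz on $M$. It is therefore Lipschitz on the compact set $M_\varepsilon=\{u\in Z:d(u,Z')\ge\varepsilon/2\}$. By Lemma 4.1, its Lipschitz constant there is at most $\varepsilon^{-N_2}$, for some $N_2\ge1$ and all small $\varepsilon$. Put
$$\sigma=\varepsilon^{N_2+1},\qquad N=N_1(N_2+1),\qquad\eta=\varepsilon^N=\sigma^{N_1}.$$

Assume (4.2), and let $Y=\{u\in Z:|u-x|<b\eta\}$. Since $(\sigma,\eta)$ is good and $\sigma\le\varepsilon$, the set $Y$ is an open subset of $M$, and
$$\Psi(u)=\{v'\in F(u):|v'-v|\le\sigma\}$$
meets $T_uM$ for every $u\in Y$.

We use the viability theorem [2, Chapter 4.2]. It states that if an upper semicontinuous map with nonempty compact convex values on a locally compact set meets the contingent cone at every point, then from every point there is a local solution staying in the set. Apply it to $\Psi$ on $Y$, starting from $x$. The speed is at most $b-1$, so up to time $\eta$ a maximal solution $\xi$ stays in a compact subset of $Y$. It is therefore defined on $[0,\ell]$.

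This path solves (I), and
$$|\xi(\ell)-x'|=\Big|\int_0^\ell(\dot\xi-v)\Big|\le\sigma\ell.$$
For small $\varepsilon$ we have $b\eta\le\varepsilon/2$, so $\xi(\ell)$ and $x'$ lie in $M_\varepsilon$. Hence $|h(\xi(\ell))-h(x')|\le\varepsilon^{-N_2}\sigma\ell=\varepsilon\ell$. ∎

### 4.3. Induction over scales.

For $\delta\le1$, a *$\delta$-path* is an absolutely continuous path $\mathbf p$, on a compact interval of length at most $1$, such that
$$d(\mathbf p(t),K)\le\delta\ \text{ for all }t,\qquad\dot{\mathbf p}\in F^\delta(\mathbf p)\ \text{ a.e.}$$
It is $b$-Lipschitz. For a subinterval $I=[s,t]$, let $\operatorname{cost}(I)$ be the infimum of $J_h$ over the broken solutions on $I$ from $\mathbf p(s)$ to $\mathbf p(t)$ whose arcs start in $K$. Degenerate intervals have cost zero. The cost is subadditive under subdivision.

We use the following *decomposition of $I$ at distance $r$ from a closed set $Z$*. Its *middle part* runs from the first to the last time in $I$ at which $d(\mathbf p,Z)\le r$. The nondegenerate closed intervals before and after it are the *outer parts*. If there is no such time, $I$ is a single outer part. On an outer part, $\mathbf p$ stays at distance at least $r$ from $Z$.

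PROPOSITION 4.3. *There is $\mu>0$ such that, for all small $\delta$, every $\delta$-path has cost at most $\delta^\mu$.*

*Proof.* Put $Z_0=K$ and $Z_{j+1}=Z_j'$, as in Lemma 4.2. The dimension drops at each step, so some $Z_j$ is empty. It suffices to prove the following statement by induction.

$(P_j)$ *There is $N_j\ge2$ such that, for all small $\varepsilon$, every $\varepsilon^{N_j}$-path that stays at distance at least $\varepsilon$ from $Z_j$ has cost at most $\varepsilon$.*

Statement $(P_0)$ holds with $N_0=2$, because there is no such path. Assume $(P_j)$ with $Z_j\neq\emptyset$, and let $N$ be the exponent of Lemma 4.2 for $Z_j$. For small $\varepsilon$, set
$$\eta=(\varepsilon/2)^N,\qquad\nu=\eta^2,\qquad r=\nu^{6/\theta},\qquad\delta=r^{N_j}.$$
Let $\mathbf p$ be a $\delta$-path that stays at distance at least $\varepsilon$ from $Z_{j+1}$. Divide its domain into at most $2/\nu$ windows of length at most $\nu$. Decompose each window at distance $r$ from $Z_j$.

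By $(P_j)$ with parameter $r$, each outer part has cost at most $r$. Consider a middle part $[s,s+\ell]$. Choose $x,x'\in Z_j$ within $r$ of $\mathbf p(s)$ and $\mathbf p(s+\ell)$, respectively.

*Case* 1: $\ell\le\sqrt r$. Jump to $x$, follow any solution for time $\ell$, and jump to $\mathbf p(s+\ell)$. Both jumps have length at most $r+2b\ell\le3b\sqrt r$. By (4.1), the cost is at most $6bH\nu^3$.

*Case* 2: $\ell>\sqrt r$. Almost everywhere on the middle part, $\dot{\mathbf p}\in F^{\delta+r+b\nu}(x)$. The mean velocity of $\mathbf p$ lies in the convex hull of this compact set. It differs from $(x'-x)/\ell$ by at most $2r/\ell\le2\sqrt r$. For small $\varepsilon$,
$$\delta+r+b\nu+2\sqrt r\le(b+4)\nu\le\eta,$$
so $(x'-x)/\ell\in\operatorname{co}F^\eta(x)$. We also have $\ell\le\eta$ and $d(x,Z_{j+1})\ge\varepsilon-r\ge\varepsilon/2$.

Lemma 4.2, with parameter $\varepsilon/2$, gives a solution $\xi$ starting at $x$. Jump to $x$, follow $\xi$, and jump to $\mathbf p(s+\ell)$. The cost is at most $\varepsilon\ell/2+2Hr^\theta$.

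Thus each window $I$ has cost at most $\varepsilon|I|/2+C\nu^3$. The total cost is at most $\varepsilon/2+2C\nu^2$, which is at most $\varepsilon$ for small $\varepsilon$.

Finally, choose $N_{j+1}>12NN_j/\theta$. For small $\varepsilon$ we have $\varepsilon^{N_{j+1}}\le\delta$, so every $\varepsilon^{N_{j+1}}$-path is a $\delta$-path. This proves $(P_{j+1})$. ∎

*Proof of Theorem* 3.1. If $\delta$ is bounded below, any solution from $\mathbf y(s)$ followed by a terminal jump will do, after increasing $C$. So assume that $\delta$ is small.

The path
$$\mathbf p(u)=\mathbf y(u)-\int_s^uU\tag{4.3}$$
is a $2\delta$-path and stays within $\delta$ of $\mathbf y$. Set $\alpha=\min(\mu,\theta)/2$. By Proposition 4.3 and (4.1), the endpoints of $\mathbf y$ on any subinterval can be joined by a broken solution with arcs starting in $K$ and $J_h\le C\delta^{2\alpha}$.

Divide $[s,t]$ into at most $2\delta^{-\alpha}$ subintervals of length at most $\delta^\alpha$, and concatenate the corresponding broken solutions. This gives $J(\mathbf z)\le J_h(\mathbf z)\le C\delta^\alpha$.

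The arcs stay in $D$, so their speed is at most $b$. On a subinterval starting at $s'$, we therefore have
$$|\mathbf z(u)-\mathbf y(s')|\le b\delta^\alpha+C\delta^{2\alpha},\qquad|\mathbf y(u)-\mathbf y(s')|\le b\delta^\alpha+\delta.$$
This proves (3.1). ∎

### 4.4. The polyhedral case.

Here costs are computed with $J$. Enlarge the family of hyperplanes so that $K$ is a union of cells. A *flat* is a nonempty intersection of hyperplanes of the family, or the whole space. Now let $Z_j$ be the union of the flats of codimension $j$. Thus $Z_0=\mathbb R^m$ and $Z_{m+1}=\emptyset$.

LEMMA 4.4. *There exist $c\in(0,1/2]$ and $C$ with the following property. Let $0\le j\le m$, $\rho\in(0,1]$, and $r,\delta,\ell\in[0,c\rho]$. Let $\mathbf p$ be a $\delta$-path on $[0,\ell]$ that stays at distance at least $\rho$ from $Z_{j+1}$ and has both endpoints within $r$ of $Z_j$. Then its cost is at most $C(r+\delta\ell)$.*

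*Proof.* Choose a flat $E$ of codimension $j$ and $x\in E$ with $|x-\mathbf p(0)|\le r$. Then $d(x,Z_{j+1})\ge\rho/2$.

Let $\Pi$ be a hyperplane of the family that does not contain $E$. If $\Pi\cap E=\emptyset$, then $\Pi$ is at a fixed positive distance from $E$. Otherwise $\Pi\cap E\subset Z_{j+1}$, and $d(x,\Pi)$ is a fixed positive multiple of $d(x,\Pi\cap E)$. Hence, for some $c_0>0$ depending only on the family, every hyperplane of the family that meets the open ball $B=B(x,c_0\rho)$ contains $E$.

It follows that $Z_j\cap B=E\cap B$, and that this set lies in one cell. Moreover, $x$ is in the closure of the cell of every point of $B$. Since $\Phi$ has a closed graph,
$$\Phi(u)\subset\Phi(x)\ \text{ on }B,\qquad\Phi(u)=\Phi(x)\ \text{ on }E\cap B.$$
Take $c<c_0/(b+2)$. Then $B$ contains all points within $\max(r,\delta)$ of the path. In particular $B$ meets $K$, which is a closed union of cells, so $x\in K$. Also $d(\mathbf p(\ell),E)\le r$.

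The vector $\dot{\mathbf p}+\kappa(\mathbf p-x)$ is almost everywhere within $(1+\kappa)\delta$ of $F(x)$. Put $g(t)=\int_0^te^{-\kappa u}\,du$, and let $\vec E$ be the direction space of $E$. Integrating, we find $v\in F(x)$ such that
$$|\mathbf p(\ell)-x-g(\ell)v|\le r+(1+\kappa)\delta\ell,\qquad g(\ell)\,d(v,\vec E)\le2r+(1+\kappa)\delta\ell.\tag{4.4}$$
Up to translations along $\vec E$, only finitely many polytopes $F(x)$ occur for $x\in E$. So the constants below are uniform.

If $F(x)\cap\vec E=\emptyset$, then $d(v,\vec E)$ is bounded below. Since $g(\ell)\ge e^{-\kappa}\ell$, (4.4) gives $\ell\le C(r+\delta\ell)$. Following any solution from $x$ costs at most $2r+2b\ell$, which suffices.

Otherwise we use Hoffman's bound [19]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. It gives $v'\in F(x)\cap\vec E$ with $|v'-v|\le C\,d(v,\vec E)$. The path $\xi(t)=x+g(t)v'$ stays in $E\cap B$ and satisfies
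$$\dot\xi+\kappa\xi=v'+\kappa x\in\Phi(x)=\Phi(\xi).$$
So $\xi$ is a solution, and (4.4) gives $|\xi(\ell)-\mathbf p(\ell)|\le C(r+\delta\ell)$. ∎

*Proof of Theorem* 3.2. We prove the following statement for $1\le j\le m+1$.

$(Q_j)$ *There is $C_j$ such that, for $\varepsilon,\rho\in(0,1]$ and $\delta\le c^j\min(\varepsilon,\rho\varepsilon^{j-1})$, every $\delta$-path on an interval $I$ that stays at distance at least $\rho$ from $Z_j$ has cost at most $C_j\varepsilon(|I|+\rho)$.*

In each step, divide $I$ into at most $1+|I|/(c\rho)$ windows of length at most $c\rho$. For $(Q_1)$, apply Lemma 4.4 with $j=0$ and $r=0$ to each window. The total cost is at most $C\delta|I|\le C\varepsilon|I|$.

To pass from $(Q_j)$ to $(Q_{j+1})$, decompose each window at distance $r=c\varepsilon\rho$ from $Z_j$. The assumption on $\delta$ gives $\delta\le c^j\min(\varepsilon,r\varepsilon^{j-1})\le r$. By $(Q_j)$, each outer part costs at most $C_j\varepsilon(c\rho+r)$. By Lemma 4.4, the middle part costs at most $2Cr$. So each window costs $O(\varepsilon\rho)$, and summation gives $(Q_{j+1})$.

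Statement $(Q_{m+1})$ has no distance constraint. Apply it to the $2\delta$-path (4.3), with $\delta$ small, and put $\delta'=2\delta/c^{m+1}$.

For (ii), take $\rho=1$ and $\varepsilon=(\delta')^{1/m}$. Replacing the endpoints of $\mathbf p$ by those of $\mathbf y$ adds at most $2\delta$ to the cost.

For (i), take $\rho=\varepsilon=(\delta')^{1/(m+1)}$, and divide the interval into at most $2/\varepsilon$ pieces of length at most $\varepsilon$. Each piece costs $O(\varepsilon^2)$, so $J(\mathbf z)=O(\varepsilon)$. The uniform distance is $O(\varepsilon)$, as in the proof of Theorem 3.1.

For (iii), use Proposition 2.1 with $K=[0,1]^m$. Its function $V$ is $\sqrt m$-Lipschitz. Every broken solution with the same endpoints as the path constructed there thus has $J\ge\delta^{1/(m-1)}/(3m^{3/2})$. ∎

## 5. Applications.

### 5.1. Approachability.

Consider the decision model of [5, section 2.1] with finite action sets. The outcomes lie in a polytope $E\subset\mathbb R^m$, and $x_n$ is their average after $n$ stages. The decision maker draws the next action from a distribution $Q_{x_n}$, independently of nature's current move given the past.

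For $x\in E$, let $C(x)$ be the set of expected outcomes under $Q_x$ as nature's mixed action varies. Let $\overline C$ be the map obtained by closing the graph of $C$ and then taking convex hulls of the values. By [5], $(x_n)$ is a Robbins–Monro process with steps $1/n$ and bounded noise for
$$F(x)=\overline C(\pi_E(x))-x,$$
where $\pi_E$ is the projection onto $E$.

COROLLARY 5.1. *Suppose that $x\mapsto Q_x$ is semialgebraic, possibly discontinuous. Whatever the strategy of nature, the following hold almost surely.*

(i) *The limit set of $(x_n)$ is strongly chain transitive. Every admissible function that is nonincreasing along solutions in $E$ converges along $(x_n)$.*

(ii) *If an admissible $V\ge0$ satisfies* (3.2) *on $E$, then $V(x_n)=O(n^{-\beta})$ for some $\beta>0$ that does not depend on nature.*

(iii) *If, in addition, $V$ is Lipschitz and $Q$ is constant on the cells of a finite family of hyperplanes, every $\beta<\min(\lambda,1/(2m))$ is allowed.*

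*Proof.* The map $F$ is semialgebraic by (O1). In case (iii) it is polyhedral, because $\pi_E$ is piecewise affine. The set $E$ is strongly positively invariant, since $\dot{\mathbf x}+\mathbf x\in E$ and $E$ is convex. Apply Theorems 3.3, 3.5, and 3.7. ∎

Unlike the potentials in [6, section 3], $V$ need not be differentiable.

### 5.2. Fictitious play in general games.

Consider a game with finitely many players and compact convex semialgebraic strategy sets. Assume that the payoffs are continuous, semialgebraic, and quasi-concave in each player's own strategy. This includes the mixed extension of every finite game.

Identify the affine hull of the set $X$ of strategy profiles with $\mathbb R^m$, and let $BR$ be the best response map. A fictitious play path is a sequence in $X$ satisfying
$$x_{n+1}-x_n\in\frac1{n+1}\big(BR(x_n)-x_n\big),$$
with arbitrary tie-breaking.

COROLLARY 5.2. *There is $\alpha>0$ such that, for every fictitious play path, some broken solution $\mathbf z$ of $\dot{\mathbf x}\in BR(\mathbf x)-\mathbf x$ in $X$ satisfies*
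$$|x_n-\mathbf z(\tau_n)|+\big(\text{total length of the jumps after }\tau_n\big)=O(n^{-\alpha}).$$
*Every admissible function that is monotone along the best response dynamics converges along fictitious play.*

*For finite two-player games one can take $\alpha=1/(m+1)$. In that case, if $m\ge2$ and a Lipschitz function $V\ge0$ satisfies* (3.2) *on $X$ with $\lambda=1$, then $V(x_n)=O(n^{-1/m})$.*

*Proof.* The map $F(x)=BR(\pi_X(x))-x$ satisfies Hypothesis 1.1, and $X$ is strongly positively invariant. For a finite two-player game, extend $BR$ instead by the affine formulas for the payoffs of the pure actions. Then $F$ is polyhedral.

There is no noise, so $\delta_k=O(e^{-k})$. The claims follow from Theorems 3.2, 3.3, and 3.5, and from (3.4) with $\alpha=1/m$. ∎

In a zero-sum game, the duality gap satisfies (3.2) with $\lambda=1$ [18]. For an $m_1\times m_2$ matrix we recover Shapiro's bound $O(n^{-1/(m_1+m_2-2)})$ [25]. The zero-sum structure is used only in the continuous-time inequality.

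### 5.3. Subgradient methods.

We finally show how the convergence theorem of Lai and Song [21] fits in this framework. Let $f$ be locally Lipschitz and tame, and let $F=-\partial f$, where $\partial f$ is the Clarke subdifferential. Composing $F$ with the projection onto a large ball ensures linear growth. Let $\mathbf y$ be a bounded rapidly perturbed solution.

Along solutions, $(f\circ\mathbf x)'=-|\dot{\mathbf x}|^2$ almost everywhere [11]. By Theorem 3.5, $f$ is constant on $L(\mathbf y)$, and we may assume that this constant is $0$.

The Kurdyka–Łojasiewicz inequality [7] gives a continuous increasing definable function $\psi$, with $\psi(0)=0$ and of class $C^1$ on some interval $(0,\rho)$, such that
$$\psi'(|f(x)|)\,d(0,\partial f(x))\ge1$$
for $x$ near $L(\mathbf y)$ with $f(x)\ne0$. Put $V=\operatorname{sgn}(f)\,\psi(\min(|f|,\rho/2))$.

Along a solution near $L(\mathbf y)$, we have $\dot V\le-|\dot{\mathbf x}|$ where $f\ne0$. The times at which $f=0$ form an interval, on which $\dot{\mathbf x}=0$ almost everywhere. Corollary 3.6 therefore applies, and $\mathbf y$ converges to a point.
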